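\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\title{Jacobi Unitary Ensembles with a General Alphabet\\ and the Gindikin Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sushkov showed that the Schur averages of the $N\times N$ Jacobi Unitary Ensemble on $[p,q]$ equal a content product times the Schur function of an alphabet with two letters, $p$ and $q$, taken with real multiplicities. We replace this alphabet by any compactly supported positive measure of finite mass $M>N-1$, and ask when the formula still describes a random Hermitian matrix. We prove that it does if and only if the mass of every half-line lies in the Gindikin set $\{0,1,\dots,N-2\}\cup[N-1,\infty)$. In particular, an arbitrary finite positive measure on $[p,q]$ may be added to the Jacobi alphabet, although the corresponding Wishart matrices need not exist. Under a nondegeneracy condition, we express the eigenvalue distribution as a determinant of laws of Dirichlet means. We also obtain new ensembles whose correlators expand in triple monotone Hurwitz numbers, and show that the criterion fails for real symmetric $2\times2$ matrices.
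\end{abstract}

\section{Introduction and main results}

\subsection{The Jacobi Unitary Ensemble and its alphabet}

Fix $N\ge1$. For $p<q$ and $\alpha,\beta>-1$, the Jacobi Unitary Ensemble on $[p,q]$ has density proportional to $\det^\alpha(X-pI)\det^\beta(qI-X)$ on the $N\times N$ Hermitian matrices with spectrum in $[p,q]$.

\paragraph{Notation.}
Expectations are written $\langle\,\cdot\,\rangle$. For a partition $\lambda$ of length $\ell(\lambda)$, let $\chi_\lambda(X)$ be the Schur polynomial of the eigenvalues of $X$, and put $(a)_\lambda=\prod_{(i,j)\in\lambda}(a+j-i)$. For a measure $\omega$ on $\R$, let $s_\lambda[\omega]$ be the Schur function with its $m$-th power sum specialized to $\int t^m\,\dif\omega(t)$, and put $h_m[\omega]=s_{(m)}[\omega]$. We abbreviate $\omega((t,\infty))$ to $\omega(t,\infty)$, and similarly for other sets. Finally, $\Delta(x)=\prod_{i<j}(x_j-x_i)$.

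\medskip
Building on the work of Gisonni, Grava and Ruzza \cite{GGR}, Sushkov \cite[Theorem 1.5]{Sushkov} computed the Schur averages of the Jacobi ensemble. His result reads
\begin{equation}\label{eq:real}
\langle\chi_\lambda(X)\rangle=\frac{(N)_\lambda}{(M)_\lambda}\,s_\lambda[\omega],\qquad \ell(\lambda)\le N,\qquad M=\omega(\R),
\end{equation}
with $\omega=(N+\beta)\delta_p+(N+\alpha)\delta_q$. We ask which other measures may take the place of this $\omega$.

\begin{dfn}
An \emph{alphabet} is a finite positive Borel measure on $\R$ with compact support. A \emph{signed alphabet} is a finite real linear combination of Dirac masses. Let $\omega$ be either of these, with mass $M>N-1$. A \emph{realization} of $\omega$ of size $N$ is a unitary-invariant random $N\times N$ Hermitian matrix $X$, with all moments finite, that satisfies \eqref{eq:real}.
\end{dfn}

By Gindikin's theorem \cite{Gindikin}, a complex $N\times N$ Wishart matrix with $a$ degrees of freedom exists exactly when $a$ belongs to
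\[
\G_N=\{0,1,\dots,N-2\}\cup[N-1,\infty).
\]

\begin{remark}[Known realizations]\label{rem:known}
There are three classical constructions.
\begin{enumerate}
\item[(a)] If $N=1$, every nonzero alphabet $\omega$ is realized by the mean of the Dirichlet process with parameter $\omega$ \cite{CR,Kerov}. We denote the law of this mean by $B[\omega]$. Its $m$-th moment is $m!\,h_m[\omega]/(M)_m$.
\item[(b)] If $\omega=\delta_{t_1}+\dots+\delta_{t_M}$, take the $N\times N$ corner of $U\,\mathrm{diag}(t_i)\,U^*$, where $U$ is Haar distributed in $\mathrm U(M)$. Formula \eqref{eq:real} follows from \eqref{eq:split} below.
\item[(c)] If $\omega=\sum a_i\delta_{t_i}$ with every $a_i\in\G_N$, take $A^{-1/2}(\sum t_iA_i)A^{-1/2}$. Here the $A_i$ are independent Wishart matrices with $a_i$ degrees of freedom, and $A=\sum A_i$. This is the matrix Dirichlet construction \cite{OR}; we do not use it.
\end{enumerate}
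\end{remark}

For $N\ge2$ these constructions allow neither a continuous part nor an atom of mass less than $1$. Our main result shows that the true restriction concerns only the two ends of the alphabet.

\begin{thm}\label{thm:main}
An alphabet $\omega$ of mass $M>N-1$ has a realization of size $N$ if and only if
\begin{equation}\label{eq:crit}
\omega(-\infty,t)\in\G_N\quad\text{and}\quad\omega(t,\infty)\in\G_N\qquad\text{for all }t\in\R.
\end{equation}
The law of the realization is unique, and its spectrum lies in the convex hull of the support of $\omega$.
\end{thm}

Thus $(N+\beta)\delta_p+(N+\alpha)\delta_q+\sigma$ has a realization for every finite positive measure $\sigma$ on $[p,q]$. By contrast, for $N\ge2$ no multiple of Lebesgue measure on $[p,q]$ has one, however large its mass.

Since $\G_N$ is closed, \eqref{eq:crit} extends to closed half-lines. It also has a description by quantiles. Write $\omega$ as the image of Lebesgue measure on $(0,M)$ under a nondecreasing function $Q$. Then \eqref{eq:crit} says that, for $1\le i\le N-1$, there are constants $p_i,q_i$ with
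\begin{equation}\label{eq:quant}
Q=p_i\ \text{ on }(i-1,i),\qquad Q=q_i\ \text{ on }(M-i,M-i+1).
\end{equation}
In words, each of the lowest $N-1$ and each of the highest $N-1$ units of mass sits at a single point.

\subsection{The distribution of the eigenvalues}

Throughout the paper we put
\[
\kappa=M-N+1 .
\]
Under \eqref{eq:crit}, the measures
\[
\omega_j=\omega-\sum_{i\le j}\delta_{p_i}-\sum_{i\le N-1-j}\delta_{q_i},\qquad 0\le j\le N-1,
\]
are positive and have mass $\kappa$.

\begin{thm}\label{thm:density}
Let $\omega$ be an alphabet of mass $M>N-1$ satisfying \eqref{eq:crit}. Assume that $p_i<q_j$ whenever $i+j\le N$. Then the unordered eigenvalues of its realization have the joint law
\begin{equation}\label{eq:density}
\frac{\prod_{m=0}^{N-1}(\kappa)_m/m!}{N!\,\prod_{i+j\le N}(q_j-p_i)}\;\Delta(x)\,\det\bigl[B[\omega_{j-1}](\dif x_i)\bigr]_{i,j=1}^N .
\end{equation}
In particular, this determinant is a positive measure on $\{x_1<\dots<x_N\}$.
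\end{thm}

\subsection{Motivation and the plan of the paper}

The right-hand side of \eqref{eq:real} is the Schur coefficient of a hypergeometric tau function, and $\omega$ specifies its second set of times. Sushkov observed that moving the interval alters only these times. He also asked, for a general rational weight, which such expressions come from unitary-invariant ensembles \cite[Section 6]{Sushkov}. Theorem~\ref{thm:main} gives the answer when the weight is that of the Jacobi ensemble and the times are the moments of an alphabet.

The closest earlier result is Olshanski's formula for the corners of Remark~\ref{rem:known}(b), see \cite[Theorem 3.3]{Olshanski} and also \cite{Faraut}. It is the case of \eqref{eq:density} in which $\omega$ consists of distinct unit atoms, so that the $B[\omega_j]$ are B-splines. For $N=1$, real multiplicities are the subject of the Markov--Krein transform \cite{CR,Kerov,FF}. Continuing Olshanski's formula to real multiplicities is a short computation. The difficulty is to decide when the result is positive, since no matrix model is at hand.

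We use the variation-diminishing methods of total positivity \cite{Karlin}. Their relevance to invariant ensembles is known from the work of F\"orster, Kieburg and K\"osters on P\'olya ensembles \cite{FKK}. Our proof of necessity adapts the removal of a dominant pole from a totally positive sequence, a device of Aissen, Schoenberg and Whitney \cite{ASW}. We have not found the criterion \eqref{eq:crit} in the literature for any $N\ge2$.

\paragraph{Plan of the paper.}
Section~\ref{sec:prelim} contains elementary facts about realizations and sign changes. Section~\ref{sec:proof} proves Theorem~\ref{thm:main}. Section~\ref{sec:cor} treats Hurwitz numbers, signed multiplicities and real symmetric matrices. Section~\ref{sec:density} proves Theorem~\ref{thm:density}, and Section~\ref{sec:concl} lists some remaining questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Translations and limits of realizations}

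We use standard facts on Schur functions from \cite{Macdonald}. We also use the character identity
\begin{equation}\label{eq:split}
\int\chi_\lambda(ZUXU^*)\,\dif U=\frac{\chi_\lambda(Z)\chi_\lambda(X)}{\chi_\lambda(I)} .
\end{equation}
Together with the Cauchy identity, it gives
\[
\langle\det(I-ZX)^{-M}\rangle=\sum_{\ell(\lambda)\le N}\frac{(M)_\lambda}{(N)_\lambda}\chi_\lambda(Z)\langle\chi_\lambda(X)\rangle
\]
for unitary-invariant $X$. Hence \eqref{eq:real} is equivalent to the following identity of formal power series in the entries of $Z$:
\begin{equation}\label{eq:MK}
\langle\det(I-ZX)^{-M}\rangle=\exp\Bigl(-\int\log\det(I-tZ)\,\dif\omega(t)\Bigr).
\end{equation}
For $N=1$ this is the Markov--Krein identity.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] If $X$ realizes $\omega$, then $\pm X+bI$ realizes the image of $\omega$ under $t\mapsto\pm t+b$.
\item[(b)] A realization of an alphabet supported in $[p,q]$ has spectrum in $[p,q]$, and its law is unique.
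\item[(c)] Consider a sequence of possibly signed alphabets having realizations with spectra in one compact interval. Suppose that the masses tend to $M>N-1$ and that all moments converge. Then the realizations converge in law, and the limit satisfies \eqref{eq:real} with the limiting mass and power sums.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Reflection is clear from homogeneity. For translation, put $Z'=(I-bZ)^{-1}Z$. Then $I-Z(X+bI)=(I-bZ)(I-Z'X)$ and $I-(t+b)Z=(I-bZ)(I-tZ')$. Now apply \eqref{eq:MK} at $Z'$.

(b) By (a) we may take $[p,q]=[-R,R]$. Then $|h_m[\omega]|\le R^m(M)_m/m!$. The trace $\tr X^{2m}$ is an alternating sum of at most $N$ hook Schur polynomials, and for these hooks $(N)_\lambda/(M)_\lambda$ grows at most polynomially in $m$. The Jacobi--Trudi formula gives $\langle\tr X^{2m}\rangle\le Cm^CR^{2m}$, so $\|X\|\le R$ almost surely. A compactly supported eigenvalue law is determined by the averages of symmetric polynomials.

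(c) This follows from weak compactness and the last sentence of (b).
\end{proof}

\subsection{Sign changes and Wronskians}

Let $E\subset\R$ be finite, and let $f$ be real and continuous off $E$. For an interval $J$, let $S_J(f)$ be the number of strict sign changes of $f$ on $J\setminus E$. We set $S_J(f)=-1$ if $f$ vanishes identically there, and write $S=S_\R$.

We need three classical instances of variation diminution \cite[Chapter 5]{Karlin}.
\begin{enumerate}
\item[(V1)] If a signed measure on $[0,\infty)$ with finite moments has at most $n$ sign changes, so does its moment sequence.
\item[(V2)] A nonzero real entire function whose Taylor coefficients have at most $n$ sign changes has at most $n$ positive zeros.
\item[(V3)] If $0\ne f\in L^1(\R)$ and $S(f)\le n$, then the convolution of $f$ with a Gaussian density has at most $n$ real zeros.
\end{enumerate}

For functions $u_0,u_1,\dots$ and $f$ that are smooth off $E$, define the Wronskians
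\begin{equation}\label{eq:wr}
W_n=\mathrm{Wr}(u_0,\dots,u_{n-1}),\qquad D_nf=\mathrm{Wr}(u_0,\dots,u_{n-1},f),
\end{equation}
with $W_0=1$ and $D_0f=f$. The next lemma is the usual generalization of Rolle's theorem.

\begin{lemma}\label{lem:rolle}
Let $J$ be an open interval. Suppose that $W_{n-1},W_n>0$ on $J\setminus E$, and that $D_{n-1}f/W_n$ extends continuously to $J$. Then $S_J(D_{n-1}f)\le S_J(D_nf)+1$.
\end{lemma}

\begin{proof}
Jacobi's identity gives $(D_{n-1}f/W_n)'=W_{n-1}D_nf/W_n^2$ off $E$. A continuous function that is smooth off $E$, and is larger at $y$ than at $x<y$, has positive derivative somewhere in $(x,y)\setminus E$. Apply this, or its negative, between consecutive points at which $D_{n-1}f$ alternates in sign.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

The last assertion of the theorem is Lemma~\ref{lem:basic}(b), and necessity is proved in Section~\ref{ss:nec}. For sufficiency we first reduce to two families of atomic measures (Section~\ref{ss:red}). For these we construct a signed eigenvalue density with the required moments (Section~\ref{ss:one}). We then show that its Wronskians are positive (Section~\ref{ss:hankel}), and deduce that the density itself is nonnegative (Section~\ref{ss:count}).

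\subsection{Necessity}\label{ss:nec}

Suppose that $\omega$ has a realization $X$, and translate the support into $(0,\infty)$. By Lemma~\ref{lem:basic}, $X$ is positive definite, so $s_\lambda[\omega]\ge0$ for $\ell(\lambda)\le N$. The following lemma gives the second half of \eqref{eq:crit}. Reflection gives the first.

\begin{lemma}
Let $\omega$ be an alphabet of any mass, supported in $(0,\infty)$. If $s_\lambda[\omega]\ge0$ whenever $\ell(\lambda)\le N$, then $\omega(t,\infty)\in\G_N$ for all $t$.
\end{lemma}

\begin{proof}
We use induction on $N$. The cases $N=1$ and $\omega=0$ are trivial. Otherwise let $q=\max\operatorname{supp}\omega$ and $h_m=h_m[\omega]>0$. The series
\[
\sum_m h_mz^m=\exp\Bigl(-\int\log(1-zt)\,\dif\omega(t)\Bigr)
\]
has radius of convergence $1/q$, because $m^{-1}\int t^m\dif\omega\le h_m\le q^m(M)_m/m!$.

Since $s_{(m,m)}[\omega]=h_m^2-h_{m+1}h_{m-1}\ge0$, the ratios $h_{m+1}/h_m$ decrease to $q$. Therefore $h_m\ge q^m$, and
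\[
\int\frac{\log(1-zt)}{\log(1-zq)}\,\dif\omega(t)\ge1,\qquad 0<z<1/q.
\]
Letting $z\uparrow1/q$ gives $\omega\{q\}\ge1$ by dominated convergence. So $\omega'=\omega-\delta_q$ is an alphabet, and $h_m[\omega']=h_m-qh_{m-1}$.

Let $\ell(\lambda)\le N-1$. In the Jacobi--Trudi determinant for $s_{(m,\lambda)}[\omega]$, divide the first row by $h_m$. As $m\to\infty$, this row tends to $(1,q,\dots,q^{N-1})$. Subtracting from each column $q$ times the preceding one shows that the limit of the determinant is $s_\lambda[\omega']$. Hence $s_\lambda[\omega']\ge0$. The induction hypothesis applies to $\omega'$, and $\G_N=\{0\}\cup(1+\G_{N-1})$.
\end{proof}

\subsection{Reduction to two model families}\label{ss:red}

A \emph{model alphabet} is a signed alphabet with $M\notin\mathbb Z$ and $\kappa>1$, of the form
\begin{equation}\label{eq:model}
\begin{gathered}
\omega=\sum_{i=1}^k(\delta_{p_i}+\delta_{q_i})+\sigma,\\
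p_1<\dots<p_{k+1}\le q_{k+1}=0<q_k<\dots<q_1 .
\end{gathered}
\end{equation}
Here $p_{k+1}$ and $q_{k+1}$ are the extreme atoms of $\sigma$, and one of the following conditions must hold.
\begin{enumerate}
\item[(I)] We have $k=N-1$ and $p_N<0$. With $\varepsilon=\sigma(\R)$, we have $0<\sigma(t,\infty)<\varepsilon$ for $p_N\le t<0$. If $\varepsilon<1$, then $\sigma$ is positive.
\item[(II)] We have $1\le k<\kappa$, $k\le N\le2k$ and $\sigma=(M-2k)\delta_0$.
\end{enumerate}
In type (I), $\kappa=k+\varepsilon$ and every atom of $\sigma$ has mass less than $\varepsilon$. In both types, $k<\kappa$ and every atom of $\omega$ has mass less than $\kappa$.

\begin{prop}\label{prop:model}
Every model alphabet has a realization with spectrum in $[p_1,q_1]$. In type \textup{(II)} with $N=2k$, this realization almost surely has $k$ positive and $k$ negative eigenvalues.
\end{prop}

We first show that the proposition implies sufficiency. Let $\omega$ satisfy \eqref{eq:crit}. By Remark~\ref{rem:known}(a), we may assume $N\ge2$.

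\emph{Case $M\ge2N-2$.} By \eqref{eq:quant}, $\omega=\sum_{i<N}(\delta_{p_i}+\delta_{q_i})+\sigma$, where $\sigma\ge0$ is supported in $[p_{N-1},q_{N-1}]$. Move the unit atoms slightly outwards so that they become distinct. Approximate $\sigma$ by a positive measure lying strictly between them, with non-integer mass and with finitely many, but at least two, atoms. The result is a translate of a model alphabet of type (I), and Lemma~\ref{lem:basic} applies.

\emph{Case $M<2N-2$.} Translate a median of $\omega$ to $0$. The masses $k'=\omega(-\infty,0)$ and $k''=\omega(0,\infty)$ are less than $N-1$, so they are integers. By \eqref{eq:quant}, $\omega$ consists of $k'+k''$ unit atoms, possibly repeated, and a multiple of $\delta_0$. If $M$ is an integer, use Remark~\ref{rem:known}(b). If $k'=k''=0$, take $X=0$.

Otherwise put $k=\max(k',k'')$. The non-integer $M-k$ is the mass of a closed half-line. Hence $M-k>N-1$, that is, $k<\kappa$. By letting superfluous unit atoms tend to $0$, we see that it suffices to realize
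\[
\omega=\sum_{i=1}^k(\delta_{p_i}+\delta_{q_i})+(M-2k)\delta_0
\]
with distinct $p_i<0<q_i$, and with spectrum in $[p_1,q_1]$. If $N\le2k$, this is of type (II).

If $m=N-2k>0$, then $\omega-m\delta_0$ is of type (II) for the size $2k$, with the same $\kappa$. Let $Y$ be its realization. Since $\det Y$ has constant sign, we may reweight the law of $Y$ by $(\det Y)^m/\langle(\det Y)^m\rangle$. For $\ell(\lambda)\le2k$, the new average of $\chi_\lambda$ is
\[
\frac{\langle\chi_{\lambda+(m^{2k})}(Y)\rangle}{\langle\chi_{(m^{2k})}(Y)\rangle}
=\frac{(N)_\lambda}{(M)_\lambda}\,\chi_\lambda(p_1,\dots,p_k,q_1,\dots,q_k)
=\frac{(N)_\lambda}{(M)_\lambda}\,s_\lambda[\omega].
\]
Append $m$ zero eigenvalues and conjugate by a Haar unitary matrix. For $\ell(\lambda)>2k$ both sides of \eqref{eq:real} vanish, so we have a realization of $\omega$.

It remains to prove Proposition~\ref{prop:model}. For the rest of this section, $\omega$ is a model alphabet and $E$ is its set of atoms.

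\subsection{A signed eigenvalue density}\label{ss:one}

For a signed alphabet $\eta$ and $z\notin\R$, put $F_\eta(z)=\prod_t(z-t)^{-\eta\{t\}}$. All powers are principal. Let $L_x$ be the vertical line through $x\in\R$, oriented downwards. For a real polynomial $P$ of degree at most $N-1$ and $x\notin E$, define
\[
w_P(x)=\frac{\kappa-1}{2\pi\ii}\int_{L_x}(z-x)^{\kappa-2}P(z)F_\omega(z)\,\dif z .
\]
The integrand is $O(|z|^{-2})$ at infinity, and $w_P$ is real by conjugation symmetry. Put $u_j=w_{z^{N-1-j}}$ for $0\le j\le N-1$, and
\[
\gamma_m=(\kappa-1)(\kappa-2)\cdots(\kappa-1-m).
\]

Some integrals below diverge at $z=x\notin E$ because of a non-integer power of $z-x$. We then take Hadamard's finite part on each of the two rays of $L_x$. Such finite parts can be integrated by parts without boundary terms.

\begin{lemma}\label{lem:w}
\begin{enumerate}
\item[(a)] The function $w_P$ is smooth off $E$, and
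\begin{equation}\label{eq:der}
w_P^{(m)}(x)=\frac{(-1)^m\gamma_m}{2\pi\ii}\int_{L_x}(z-x)^{\kappa-2-m}P(z)F_\omega(z)\,\dif z .
\end{equation}
If $t\in E$ and $m+1<\kappa-\max(\omega\{t\},0)$, then $w_P$ extends to a $C^m$ function near $t$, and \eqref{eq:der} holds at $t$ with an absolutely convergent integral.
\item[(b)] For $1\le n\le k+1$, the restrictions of the $w_P$ to $(q_n,\infty)$ span a space of dimension at most $n-1$. The same holds on $(-\infty,p_n)$.
\item[(c)] The $u_j$ are integrable and vanish outside $[p_1,q_1]$. Moreover,
\begin{equation}\label{eq:mom}
\int x^mu_j(x)\,\dif x=\frac{m!}{(\kappa)_m}\,h_{m-j}[\omega],\qquad m\ge0,
\end{equation}
where $h_l=0$ for $l<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $z=x\pm\ii y$, differentiate $PF_\omega$ under the integral sign, and integrate by parts $m$ times. This gives \eqref{eq:der}. For $x$ near $t$, the bound $|z-t|\ge y$ shows that the integrand is $O(y^{\kappa-2-m-\max(\omega\{t\},0)})$ as $y\to0$, uniformly in $x$. So the derivatives of order at most $m$ extend continuously to $t$.

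(b) For $x>q_{k+1}$, close the contour on the right. The only singularities enclosed are simple poles at the points $q_i>x$. Hence
\[
w_P(x)=(\kappa-1)\sum_{i:\,q_i>x}\operatorname*{Res}_{z=q_i}(PF_\omega)\,(q_i-x)^{\kappa-2}.
\]
For $x>q_n$ only the indices $i<n$ occur. For $x<p_{k+1}$, close the contour on the left. The integrand is meromorphic there too, because $\kappa-2-M$ is an integer.

(c) The support statement is (b) with $n=1$. For $\pm\operatorname{Im}\zeta>0$, put
\[
\Phi(\zeta)=(\kappa-1)\int_\zeta^{\zeta\pm\ii\infty}(z-\zeta)^{\kappa-2}z^{N-1-j}F_\omega(z)\,\dif z .
\]
Off $E$ we have $\Phi(x-\ii0)-\Phi(x+\ii0)=2\pi\ii\,u_j(x)$. In particular, $\Phi$ is holomorphic off $[p_1,q_1]$.

Let $t\in E$. On the path $z=\zeta\pm\ii y$ we have $|z-t|\ge(|\zeta-t|+y)/2$. Since $\omega\{t\}<\kappa$, it follows that $\Phi(\zeta)=O(|\zeta-t|^{-\theta})$ near $t$ for some $\theta<1$. So $u_j$ is integrable. By Cauchy's theorem, its $m$-th moment is the coefficient of $\zeta^{-m-1}$ in the expansion of $\Phi$ at infinity. This coefficient is found from
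\[
z^{N-1-j}F_\omega(z)=\sum_m h_{m-j}[\omega]\,z^{-\kappa-m}
\]
and, for large imaginary $\zeta$, the beta integral
\[
(\kappa-1)\int_\zeta^{\zeta\pm\ii\infty}(z-\zeta)^{\kappa-2}z^{-\kappa-m}\,\dif z=\frac{m!}{(\kappa)_m}\,\zeta^{-m-1}.\qedhere
\]
\end{proof}

Andr\'eief's identity, \eqref{eq:mom} and the Jacobi--Trudi formula give
\begin{equation}\label{eq:andreief}
\begin{aligned}
\int_{x_1<\dots<x_N}\chi_\lambda(x)\Delta(x)\det[u_{j-1}(x_i)]\,\dif^Nx
&=s_\lambda[\omega]\prod_{i=1}^N\frac{(\lambda_i+N-i)!}{(\kappa)_{\lambda_i+N-i}}\\
&=\frac{(N)_\lambda}{(M)_\lambda}\,s_\lambda[\omega]\prod_{m=0}^{N-1}\frac{m!}{(\kappa)_m}.
\end{aligned}
\end{equation}
We therefore have to show that $\det[u_{j-1}(x_i)]\ge0$ for $x_1<\dots<x_N$ outside $E$.

\subsection{Positivity of Hankel determinants}\label{ss:hankel}

For a signed alphabet $\eta$ and a fixed $x\in\R$, put
\[
\Lambda_m[\eta]=\frac1{2\pi\ii}\int_{L_x}(z-x)^{\eta(\R)-2-m}F_\eta(z)\,\dif z,\qquad
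T_n[\eta]=\det\bigl[(-1)^i\Lambda_{i+j}[\eta]\bigr]_{i,j=0}^{n-1},
\]
with $T_0=1$. Let $W_n$ be the Wronskians \eqref{eq:wr} of our functions $u_j$. A unitriangular change of basis replaces the polynomials $z^{N-1-j}$, $j<n$, by $z^{N-n}(z-x)^{n-1-j}$. Hence, wherever \eqref{eq:der} holds for $m\le n-1$,
\begin{equation}\label{eq:WT}
W_n(x)=\gamma_0\cdots\gamma_{n-1}\,T_n[\omega-(N-n)\delta_0].
\end{equation}

We shall write $T_n$ as a pairing between the parts of the alphabet on the two sides of $x$. The next lemma handles one side. Its induction step applies the transition kernel of a squared Bessel process, whose total positivity is classical \cite{Karlin}, with a dimension that changes from step to step.

\begin{lemma}\label{lem:side}
Let $m\ge n\ge1$ and $d_1>\dots>d_m>0$. Let $a_1,\dots,a_m$ be real, with partial sums $A_l=a_1+\dots+a_l$. Assume
\begin{equation}\label{eq:good}
a_1=\dots=a_{n-1}=1,\qquad A_l>n-1\quad(n\le l\le m).
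\end{equation}
Let $R\ne0$ be a real polynomial of degree at most $n-1$. Then $R(z)\prod_i(1+d_iz)^{-a_i}$ is the Laplace transform of a continuous function $f\in L^1(0,\infty)$ with at most $n-1$ zeros. Moreover, $|f(y)|\le C(1+y^{-\theta})$, where $\theta=\max(n-A_m,0)<1$.
\end{lemma}

\begin{proof}
Put $d_{m+1}=0$ and $\psi_l(z)=\prod_{i<l}(1+(d_i-d_l)z)^{-a_i}$ for $n\le l\le m+1$. We show by induction on $l$ that every $R\psi_l$ is the Laplace transform of a finite signed measure with at most $n-1$ sign changes. For $l=n$, partial fractions give a multiple of $\delta_0$ plus a combination of $n-1$ exponentials, and the claim holds.

For the step, put $h=d_l-d_{l+1}>0$ and $b=A_l-n+1>0$. Write $R(z)=(1+hz)^{n-1}\tilde R(z/(1+hz))$ with $\deg\tilde R\le n-1$. Then
\[
(R\psi_{l+1})(z)=(1+hz)^{-b}\,(\tilde R\psi_l)\Bigl(\frac z{1+hz}\Bigr).
\]
Let $\tilde R\psi_l$ be the Laplace transform of $g$. Expand $e^{-sz/(1+hz)}=e^{-s/h}e^{(s/h)/(1+hz)}$ in powers of $(1+hz)^{-1}$. This shows that $R\psi_{l+1}$ is the Laplace transform of
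\[
f(y)=\sum_{j\ge0}c_j\,\frac{y^{b+j-1}e^{-y/h}}{h^{b+j}\Gamma(b+j)},\qquad
c_j=\int e^{-s/h}\frac{(s/h)^j}{j!}\,g(\dif s).
\]
We have $\sum|c_j|<\infty$, so $f$ is integrable. By (V1) and (V2), $f$ has at most $n-1$ positive zeros. This completes the induction.

A gamma density of scale $h$ and shape at least $1$ is bounded by $1/h$. Applied at the last step, this gives the stated bound.
\end{proof}

\begin{lemma}\label{lem:T}
Suppose that $\eta$ has at least $n$ atoms strictly on each side of $x$. Suppose that on each side their masses, read from the outermost atom towards $x$, satisfy \eqref{eq:good}. If $\eta(\R\setminus\{x\})>2n-1$, then $T_n[\eta]>0$.
\end{lemma}

\begin{proof}
Put $\phi_\pm(z)=\prod_{\pm(t-x)>0}(1+|t-x|z)^{-\eta\{t\}}$. For $j<n$, let $f_j^\pm$ be the function with Laplace transform $z^j\phi_\pm(z)$ given by Lemma~\ref{lem:side}. The substitution $\zeta=1/(z-x)$ and Fourier inversion give, for $i,j<n$,
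\begin{equation}\label{eq:parseval}
(-1)^i\Lambda_{i+j}[\eta]=\frac1{2\pi\ii}\int_{-\ii\infty}^{\ii\infty}(-\zeta)^i\phi_+(-\zeta)\,\zeta^j\phi_-(\zeta)\,\dif\zeta=\int_0^\infty f_i^+f_j^-\,\dif s .
\end{equation}
Let us justify the second equality. The middle integrand is integrable by the assumption on the mass. It is the Fourier transform of $y\mapsto\int f_i^+(s+y)f_j^-(s)\,\dif s$. The same assumption shows that the exponents in Lemma~\ref{lem:side} satisfy $\theta_++\theta_-<1$. By dominated convergence this function of $y$ is continuous on $[0,\infty)$, so inversion is valid at $y=0$.

Andr\'eief's identity now yields
\[
T_n[\eta]=\int_{0<s_1<\dots<s_n}\det[f^+_{j-1}(s_i)]\,\det[f^-_{j-1}(s_i)]\,\dif^ns .
\]
By Lemma~\ref{lem:side}, neither determinant vanishes on the domain. Fix $0<z_1<\dots<z_n$ and integrate each of them against $\det[e^{-z_js_i}]$, which has constant sign. The results are $\Delta(z)\prod_j\phi_\pm(z_j)>0$. So the two determinants have the same sign.
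\end{proof}

For $n=N$, Lemma~\ref{lem:T} does not reach the range $2N-2<M<2N-1$. There the integral $\Lambda_{2N-2}$ diverges, and $\gamma_{N-1}$ is negative. We show that the determinant of finite parts is negative as well.

\begin{lemma}\label{lem:border}
Let $\omega$ be of type \textup{(I)} with $\varepsilon<1$, and let $x\in(p_N,q_N)\setminus E$. Then $T_N[\omega]<0$.
\end{lemma}

\begin{proof}
Put $\eta_n=\sigma+\sum_{i<n}(\delta_{p_i}+\delta_{q_i})$. We prove $T_n[\eta_n]<0$ for $1\le n\le N$. Integration by parts gives
\[
(\varepsilon-1)\,T_1[\sigma]=\sum_t\sigma\{t\}\,T_1[\sigma+\delta_t].
\]
Since $\sigma$ is positive, the right-hand side is positive by Lemma~\ref{lem:T}. This settles $n=1$.

For $n\ge2$, write $\eta=\eta_n$, $p=p_{n-1}$, $q=q_{n-1}$, $d=q-x>0$ and $e=x-p>0$. From the definition,
\[
\Lambda_m[\eta-\delta_t]=\Lambda_m[\eta]-(t-x)\Lambda_{m+1}[\eta].
\]
Consider the bilinear form $(\zeta^i,\zeta^j)\mapsto(-1)^i\Lambda_{i+j}[\eta]$ on polynomials of degree less than $n$. Write its matrix in the row basis $1,(1+d\zeta)\zeta^i$ and the column basis $1,(1+e\zeta)\zeta^j$, where $0\le i,j\le n-2$. Apply the Desnanot--Jacobi identity to the first and last rows and columns, and divide by $(de)^{n-2}$. We obtain
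\[
de\,T_n[\eta]\,T_{n-2}[\eta_{n-1}]=T_{n-1}[\eta]\,T_{n-1}[\eta_{n-1}]-T_{n-1}[\eta-\delta_p]\,T_{n-1}[\eta-\delta_q].
\]
By induction, $T_{n-1}[\eta_{n-1}]<0$. The measures $\eta$, $\eta-\delta_p$ and $\eta-\delta_q$ have mass greater than $2n-3$, so the other three determinants on the right are positive by Lemma~\ref{lem:T}. The factor $T_{n-2}[\eta_{n-1}]$ equals $1$ if $n=2$, and is positive by the same lemma otherwise. Hence $T_n[\eta]<0$.
\end{proof}

\subsection{From Wronskians to the density}\label{ss:count}

Put $I_n=(p_n,q_n)$ for $1\le n\le k+1$. In type (II), put $r=2k-N$, so that $0\le r\le k$.

\begin{lemma}\label{lem:W}
Let $1\le n\le k$ and $x\in I_n$. In type \textup{(II)} with $n>r$, assume also that $x\ne0$. Then all $w_P$ are of class $C^{n-1}$ near $x$, and $W_n(x)>0$. In type \textup{(I)}, moreover, $W_N>0$ on $I_N\setminus E$.
\end{lemma}

\begin{proof}
We claim that
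\begin{equation}\label{eq:reg}
n<\kappa-\max(\omega\{x\},0).
\end{equation}
If $\omega\{x\}\le0$, this follows from $k<\kappa$. If $x$ is one of the $2k$ outer unit atoms, then $n\le k-1$. If $x$ is an atom of $\sigma$ in type (I), its mass is less than $\varepsilon=\kappa-k$. In type (II), $\kappa-\omega\{0\}=r+1$. This proves \eqref{eq:reg}, and Lemma~\ref{lem:w}(a) gives the regularity and \eqref{eq:WT}.

Let $\eta=\omega-(N-n)\delta_0$. In both types we have $\omega[t,\infty)>N-1$ for $t\le0$, and $\omega(-\infty,t]>N-1$ for $t\ge0$. It follows that $\eta[t,\infty)>n-1$ for $t\le q_n$, and $\eta(-\infty,t]>n-1$ for $t\ge p_n$. So \eqref{eq:good} holds on both sides of $x$. By \eqref{eq:reg},
\[
\eta(\R\setminus\{x\})\ge\kappa+n-1-\omega\{x\}>2n-1 .
\]
Lemma~\ref{lem:T} gives $T_n[\eta]>0$. Since $n<\kappa$, the factors $\gamma_0,\dots,\gamma_{n-1}$ are positive, and so $W_n(x)>0$.

Finally, let $\omega$ be of type (I) and $x\in I_N\setminus E$. The product $\gamma_0\cdots\gamma_{N-1}$ has the sign of $\kappa-N=\varepsilon-1$. So does $T_N[\omega]$, by Lemma~\ref{lem:T} if $\varepsilon>1$ and by Lemma~\ref{lem:border} if $\varepsilon<1$.
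\end{proof}

We now show that every $f=w_P$ satisfies
\begin{equation}\label{eq:S}
S(f)\le N-1 .
\end{equation}
For $0\le n\le k$, the function $D_nf$ is a Wronskian of $n+1$ functions of the form $w_P$. By Lemma~\ref{lem:w}(b), it vanishes outside $I_{n+1}\cup E$.

In type (I), apply Lemma~\ref{lem:rolle} on $I_n$ for $n=1,\dots,N-1$. Its hypotheses hold by Lemma~\ref{lem:W}, and we get $S(f)\le N-1+S(D_{N-1}f)$. The function $D_{N-1}f$ is a constant multiple of $W_N\ge0$. This proves \eqref{eq:S}.

In type (II), the same argument for $n=1,\dots,r$ gives $S(f)\le r+S(D_rf)$. For $n=r+1,\dots,k$, apply Lemma~\ref{lem:rolle} on $(p_n,0)$ and on $(0,q_n)$ separately. Since $I_{k+1}$ is empty, $D_kf=0$. Hence $S_J(D_rf)\le k-r-1$ on each of the half-lines $J=(-\infty,0)$ and $J=(0,\infty)$. Allowing one sign change at $0$, we obtain
\[
S(f)\le r+2(k-r-1)+1=N-1 .
\]

By \eqref{eq:mom}, the $u_j$ are linearly independent. Let $u_j^\tau$ be their convolutions with the centered Gaussian density of variance $\tau$. By \eqref{eq:S} and (V3), no nontrivial combination of the $u_j^\tau$ has $N$ real zeros. Thus $\det[u^\tau_{j-1}(x_i)]$ has constant sign on the connected set $x_1<\dots<x_N$.

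Let $\tau\to0$ along a sequence on which this sign is fixed. We find that $\det[u_{j-1}(x_i)]$ does not change sign for $x_1<\dots<x_N$ outside $E$. By \eqref{eq:andreief} with $\lambda=\varnothing$, it is nonnegative. After normalization, $\Delta(x)\det[u_{j-1}(x_i)]$ is therefore the eigenvalue density of a realization, with spectrum in $[p_1,q_1]$.

In type (II), Lemma~\ref{lem:w}(b) with $n=k+1$ shows that the determinant vanishes when more than $k$ of the $x_i$ have the same sign. This proves Proposition~\ref{prop:model}, and with it Theorem~\ref{thm:main}. \qed

\section{Corollaries and special cases of Theorem \ref{thm:main}}\label{sec:cor}

\subsection{Triple monotone Hurwitz numbers}

For $\lambda,\mu,\nu\vdash n$ and $g\in\mathbb Z$, put $r=2g-2-n+\ell(\lambda)+\ell(\mu)+\ell(\nu)$. Let $[\lambda]$ be the conjugacy class of cycle type $\lambda$ in $\mathfrak S_n$. As in \cite{GGR,Sushkov}, let $H_g(\lambda,\mu,\nu)$ count the tuples $(w,w',\tau_1,\dots,\tau_r)$ with $w\in[\mu]$, $w'\in[\nu]$ and $ww'\tau_1\cdots\tau_r\in[\lambda]$. Here the $\tau_i=(a_i\,b_i)$ are transpositions with $a_i<b_i$ and $b_1\le\dots\le b_r$.

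\begin{cor}
Let $\varpi$ be an alphabet of mass $c\ge1$, and let $p\le q$ be the extreme points of its support. The following are equivalent.
\begin{enumerate}
\item[(i)] $N\varpi$ has a realization of size $N$ for all large $N$.
\item[(ii)] $N\varpi$ has a realization of size $N$ for all $N$.
\item[(iii)] $\varpi\{p\}\ge1$ and $\varpi\{q\}\ge1$.
\end{enumerate}
In that case, for $\lambda\vdash n$ and $N\ge n$,
\[
\Bigl\langle\prod_j\tr X^{\lambda_j}\Bigr\rangle=\sum_{g\in\mathbb Z}\frac{(-1)^n}{N^{2g-2+\ell(\lambda)}}\sum_{\mu,\nu\vdash n}\frac{\prod_i\int t^{\nu_i}\,\dif\varpi(t)}{(-c)^{2g-2+\ell(\lambda)+\ell(\mu)+\ell(\nu)}}\,\frac{H_g(\lambda,\mu,\nu)}{|[\lambda]|}.
\]
\end{cor}

\begin{proof}
Under (iii), every half-line has $N\varpi$-mass equal to $0$ or at least $N$. This gives (ii), and hence (i). If (iii) fails, some open half-line has $\varpi$-mass $a\in(0,1)$. For large $N$, condition \eqref{eq:crit} would then force both $Na$ and $(N+1)a$ to be integers, which is impossible.

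For the expansion we reverse the computation in \cite[Section 5]{Sushkov}. Let $\mathcal J_i$ be the Young--Jucys--Murphy elements and $C_\nu$ the class sums of $\mathfrak S_n$. The central element
\[
\prod_{i=1}^n\frac{N+\mathcal J_i}{cN+\mathcal J_i}\;\sum_{\nu\vdash n}N^{\ell(\nu)}C_\nu\prod_i\int t^{\nu_i}\,\dif\varpi
\]
acts in the irreducible representation $\rho$ by the scalar $n!\,\langle\chi_\rho(X)\rangle/\dim\rho$. By Frobenius' formula, its coefficient at a permutation of type $\lambda$ is the correlator. Now use Jucys' identity $\prod_i(N+\mathcal J_i)=\sum_\mu N^{\ell(\mu)}C_\mu$, and expand each $(cN+\mathcal J_i)^{-1}$ in a geometric series. These series converge for $N\ge n$.
\end{proof}

The choice $\varpi=c_A\delta_q+c_B\delta_p$ returns the expansion in \cite[Theorem 1.4]{Sushkov}.

\subsection{Signed multiplicities}

For an alphabet on $[p,q]$ with tail function $U(t)=\omega(t,\infty)$, the $m$-th power sum is
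\begin{equation}\label{eq:U}
Mp^m+m\int_p^qt^{m-1}U(t)\,\dif t .
\end{equation}
Positivity of $\sigma$ entered the proof of Proposition~\ref{prop:model} only through Lemma~\ref{lem:border}. For larger mass, $U$ therefore need not be monotone.

\begin{cor}\label{cor:signed}
Let $p<q$ and $M\ge2N-1$, and let $U\colon[p,q]\to[N-1,M-N+1]$ be measurable. Then there is a unitary-invariant random $N\times N$ Hermitian matrix, with spectrum in $[p,q]$, that satisfies \eqref{eq:real} with the power sums \eqref{eq:U}.
\end{cor}

\begin{proof}
Approximate $M$ from above by non-integers $M'$, and put $\varepsilon=M'-2N+2>1$. Approximate $U-N+1$ in $L^1$ by step functions with values in $(0,\varepsilon)$. Such a step function is the tail function of a signed alphabet $\sigma$ of mass $\varepsilon$ with extreme atoms $p$ and $q$. Add $N-1$ distinct unit atoms on each side, tending to $p$ and $q$ from outside. This gives translates of model alphabets of type (I). Apply Proposition~\ref{prop:model} and Lemma~\ref{lem:basic}.
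\end{proof}

For $N=M=1$, this is the existence statement in the classical Markov--Krein correspondence on an interval \cite{Kerov}.

\subsection{Real symmetric matrices}

A real $N\times N$ Wishart matrix with $a$ degrees of freedom also exists exactly for $a\in\G_N$ \cite{Gindikin}. The real analogue of \eqref{eq:MK} is obtained by halving $M$ and $\omega$. One might therefore expect the same criterion, but it fails. The alphabet $\delta_{-1}+a\delta_0+\delta_1$ satisfies \eqref{eq:crit} with $N=2$ for every $a>0$, and yet the following holds.

\begin{prop}\label{prop:real}
Let $0<a<1$. There is no bounded orthogonally invariant random real symmetric $2\times2$ matrix $X$ such that
\[
\langle\det(I-ZX)^{-1-a/2}\rangle=\det(I-Z^2)^{-1/2}
\]
for all small real symmetric $Z$.
\end{prop}

\begin{proof}
Let $\mathsf C_\lambda$ be the zonal polynomials, $[c]_\lambda=(c)_{\lambda_1}(c-\frac12)_{\lambda_2}$ and $D=\mathrm{diag}(1,-1)$. Expanding both sides in zonal polynomials \cite[Chapter 7]{Muirhead} turns the identity into
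\begin{equation}\label{eq:zonal}
\langle\mathsf C_\lambda(X)\rangle=\frac{[1]_\lambda}{[1+a/2]_\lambda}\,\mathsf C_\lambda(D).
\end{equation}

First let $a>1$. Let $Y$ have density proportional to $\det Y^{-1/2}\det(I-Y)^{(a-3)/2}$ on $0<Y<I$. Its normalizing factor is a constant multiple of $a(a-1)$. By the matrix beta integral \cite[Theorem 7.2.10]{Muirhead}, $\langle\mathsf C_\lambda(YD)\rangle$ equals the right-hand side of \eqref{eq:zonal}.

The eigenvalues of $YD$ are $x$ and $-y$, where $0<x,y<1$, $xy=\det Y$ and $x-y=Y_{11}-Y_{22}$. With $\tau=\tr Y$, we have $4Y_{12}^2=\tau^2-(x+y)^2$. So the density of $(x,y)$ is a constant multiple of
\[
a(a-1)\,\frac{x+y}{\sqrt{xy}}\int_{x+y}^{1+xy}\frac{(1+xy-\tau)^{(a-3)/2}}{\sqrt{\tau^2-(x+y)^2}}\,\dif\tau .
\]
Put $v=(1-x)(1-y)$. By Euler's integral, the density is
\[
\rho_a(x,y)=K\,\frac{a\,\Gamma(\frac{a+1}2)}{\Gamma(\frac a2)}\sqrt{\frac{x+y}{xy}}\;v^{a/2-1}\,{}_2F_1\Bigl(\frac12,\frac12;\frac a2;-\frac v{2(x+y)}\Bigr),
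\]
where $K>0$ does not depend on $a$.

The hypergeometric factor is bounded, locally uniformly in $\operatorname{Re}a>0$. Hence the moments of $\rho_a$ are holomorphic in that half-plane, and $\rho_a$ satisfies \eqref{eq:zonal} for all $a>0$. Compactly supported signed measures are determined by their moments, so $\rho_a$ would be the eigenvalue density of $X$. But for $0<a<1$ and $s\to+\infty$,
\[
{}_2F_1\Bigl(\frac12,\frac12;\frac a2;-s\Bigr)\sim\frac{\Gamma(\frac a2)}{\sqrt\pi\,\Gamma(\frac{a-1}2)}\,\frac{\log s}{\sqrt s}<0 .
\]
Thus $\rho_a$ is negative near $x=y=0$, a contradiction.
\end{proof}

\section{Proof of Theorem \ref{thm:density}}\label{sec:density}

The points $p_i,q_i$ are again those of \eqref{eq:quant}. Define an $N\times N$ matrix $(A_{jl})$ by
\[
P_j(z)=\prod_{i\le j}(z-p_i)\prod_{i\le N-1-j}(z-q_i)=\sum_{l=0}^{N-1}A_{jl}\,z^{N-1-l},\qquad 0\le j\le N-1.
\]
For $j\ge1$, the difference $P_j-P_{j-1}$ equals $q_{N-j}-p_j$ times the polynomial $P_{j-1}$ of the size $N-1$. Since $P_0$ is monic, induction on $N$ gives
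\[
\det A=\prod_{i+j\le N}(q_j-p_i)>0 .
\]

Removing $\delta_t$ from an alphabet multiplies $\sum_mh_mz^m$ by $1-tz$. By Remark~\ref{rem:known}(a), therefore,
\[
\int x^m\,B[\omega_j](\dif x)=\frac{m!}{(\kappa)_m}\sum_lA_{jl}\,h_{m-l}[\omega].
\]
Andr\'eief's identity, applied as in \eqref{eq:andreief}, yields
\[
\frac1{N!}\int_{\R^N}\chi_\lambda(x)\Delta(x)\det\bigl[B[\omega_{j-1}](\dif x_i)\bigr]
=\det A\cdot\frac{(N)_\lambda}{(M)_\lambda}\,s_\lambda[\omega]\prod_{m=0}^{N-1}\frac{m!}{(\kappa)_m}.
\]
So the symmetric signed measure \eqref{eq:density} has the Schur moments \eqref{eq:real}. The eigenvalue law supplied by Theorem~\ref{thm:main} has the same moments. Both measures are symmetric and compactly supported, so they coincide. \qed

\section{Conclusion and open problems}\label{sec:concl}

Theorem~\ref{thm:main} determines all alphabets of mass $M>N-1$ for which the Jacobi formula \eqref{eq:real} describes a random Hermitian matrix. Theorem~\ref{thm:density} gives the eigenvalue law in the nondegenerate case.

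\paragraph{Structural interpretation.}
The Wishart construction imposes Gindikin's condition on each letter, whereas \eqref{eq:crit} imposes it on partial sums. Formula \eqref{eq:parseval} explains the difference. The behaviour of the density near a scalar matrix $xI$ is governed by a pairing between the letters on the two sides of $x$. Each side is built from the outside inwards, and each step of Lemma~\ref{lem:side} depends on the multiplicities only through the mass already passed. The determinantal form of the density then carries positivity from the scalar matrices to all matrices.

\paragraph{Open problems.}
\begin{enumerate}
\item Replace Schur functions by Jack polynomials. The criterion \eqref{eq:crit} holds for Dyson index $2$, and by Proposition~\ref{prop:real} it is not sufficient for Dyson index $1$. Is it sufficient for every Dyson index greater than $2$?
\item Is there a direct matrix construction of the realization of $(N-1)(\delta_p+\delta_q)+\sigma$ when $\sigma$ has no atoms?
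\item Corollary~\ref{cor:signed} gives only a sufficient condition. Which signed alphabets have a realization?
\end{enumerate}

\end{document}
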